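\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large\bf The index of increase in several variables:\\[1mm] sharp bounds via balancing local and global corrections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.} For a function of one variable, the total-variation distance from the non-increasing functions equals the integral of the positive part of the derivative. The index of increase and its estimators rest on this identity. We determine what remains of it for $d\ge2$ variables. For $1$-Lipschitz functions on the cube, the largest distance compatible with a mean violation $\eps$ is $\min\{1,\sqrt d\,\eps\}^{1/2}$, up to absolute constants. We then solve the same problem for every convex body of admissible gradients, every $L^q$ norm with $q<\infty$, and every log-concave design. The answer is the root of an explicit equation involving the chords of the body. It is never linear in $\eps$: polytopes give $\eps^{1/2}$, and Euclidean balls give $\eps^{2/3}$ for $q\le2$ and $\eps^{q/(2q-1)}$ for $q\ge2$. Finally, a $\gamma$-H\"older gradient improves the exponent for monotonicity to exactly $(1+\gamma)/(2+\gamma)$, but only away from the boundary.

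\medskip
{\it Key words and phrases:} index of increase, shape constraints, least squares, log-concavity, differential inclusions, stability.

\medskip
{\it 2020 MSC:} Primary: 26D10, 62G08; Secondary: 26B35, 49J40, 52A20.
\end{quote}

\section{Introduction}

Subject-matter theory often prescribes the shape of a function and little else: demand falls with price, a premium grows with risk, a score should not react sharply to small changes of its inputs. When such a restriction fails, we want a number that says by how much. Davydov and Zitikis (2017) proposed the total-variation distance from the set $\F^-$ of non-increasing functions, and showed that
\begin{equation}\label{dz}
\inf_{f\in\F^-}\int_0^1|h'-f'|\dd\lambda=\int_0^1(h')_+\dd\lambda ,
\end{equation}
where $\lambda$ is the Lebesgue measure. After normalization, this is the index of increase. Chen et al.\ (2018) gave a direct proof of (\ref{dz}) and estimated the index from noisy data. The left-hand side gives the index its meaning. The right-hand side, being a plain average, makes it easy to compute and estimate.

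Most regression functions have several arguments. Both sides of (\ref{dz}) then still make sense, for monotonicity and for any other convex restriction on the gradient. Averaged violations of this kind are used as penalties that enforce monotonicity (e.g., Liu et al., 2020) or a Lipschitz bound (e.g., Petzka et al., 2018). But a gradient that has been corrected point by point is usually no longer a gradient, and the proof of (\ref{dz}) breaks down. How far from the restricted class can a function be when its average violation is $\eps$?

Two lines of work come close to this question. Ferreira Pinto (2023, 2024) proved directed Poincar\'e inequalities on the cube. They bound the distance from the monotone functions linearly by the violation, but they measure the distance between values, which is weaker than the distance between gradients in (\ref{dz}). In the calculus of variations, M\"uller (1999), refining Zhang (1992), proved that maps whose gradients approach a compact convex set in the mean can be changed on small sets so that the approach becomes uniform. His theorem also covers vector-valued maps. The model for a sharp estimate of the kind we seek is the linear bound of Friesecke et al.\ (2002) for the non-convex set of rotations. We know of no convex body in dimension $d\ge2$ for which the sharp order has been determined.

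In this paper we determine it for scalar functions and all convex bodies, and also for monotonicity. Our upper bounds combine two corrections. A least-squares fit under a slightly relaxed restriction changes the function only on a small set, and a small global change then removes the slack. Our lower bounds show that no other correction does better, apart from a constant factor.

Section \ref{index} defines the quantities involved and gives a first example. Section \ref{mono} treats monotonicity, with the sharp dependence on the dimension. Section \ref{convex} treats arbitrary convex bodies. Section \ref{smooth} deals with the H\"older classes used by Chen et al.\ (2018), and Section \ref{conclude} contains a summary.

\section{The index of increase in several variables}\label{index}

Throughout, $\mu$ is a log-concave probability measure: it has a density $e^{-V}$ on an open convex set $\Omega\subseteq\R^d$, and $V$ is convex. Normal distributions and uniform distributions on convex sets are examples. Every such density is bounded by $Ce^{-c|x|}$. Here and below, $c$ and $C$ are positive constants, and $|\cdot|$ is the Euclidean norm. For $h\in W^{1,1}_{\rm loc}(\Omega)$ we write
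\[
[h]_q=\|\nabla h\|_{L^q(\mu)},
\]
so that $[h]_1$ is the total variation of $h$. Given a closed convex set $K\subset\R^d$, let $\F_K$ consist of all $f\in W^{1,1}_{\rm loc}(\Omega)$ with $\nabla f\in K$ almost everywhere. For $1\le q<\infty$ and $[h]_q<\infty$, the \emph{distance} and the \emph{violation} are
\[
\J_q(h,K)=\inf_{f\in\F_K}[h-f]_q ,\qquad \D_q(h,K)=\|\dist(\nabla h,K)\|_{L^q(\mu)} .
\]
Both are $1$-Lipschitz in $h$ with respect to $[\,\cdot\,]_q$. We always have $\D_q\le\J_q$, with equality when $d=1$.

When $K=(-\infty,0]^d$, we write $\F^-$, $\J_q(h)$ and $\D_q(h)$. In this case $\dist(\xi,K)=|\xi_+|$, with the positive part taken coordinatewise. For non-constant $h$, the two sides of (\ref{dz}) lead to the index of increase and to its local version:
\[
\mathrm{I}(h)=\J_1(h)/[h]_1,\qquad \mathrm{I}_{\rm loc}(h)=\D_1(h)/[h]_1 .
\]
They differ because, in the plane, the total variation controls the behaviour of a function along each single line.

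\begin{lemma}\label{trace}
Let $P=T\times T'$ be an open square, $\zeta(x)=\dist(x,\partial T)$, and $u\in W^{1,1}(P)$. For every $y$ in the closure of $T'$, the trace $u(\cdot,y)$ satisfies
\[
\Big|\int_T\zeta'(x)u(x,y)\dd x\Big|\le\frac32\int_P|\nabla u|\dd\lambda .
\]
\end{lemma}

\begin{proof}
Replacing $u(x,y)$ by its average over $y\in T'$ changes the integral by at most $\int_P|\partial_yu|\dd\lambda$. We then integrate by parts in $x$ and use $\zeta\le\lambda(T')/2$.
\end{proof}

To illustrate, consider the simplest regression function with an interaction,
\begin{equation}\label{inter}
h(x,y)=\eta x-xy,\qquad 0<\eta\le1,
\end{equation}
under the uniform distribution on $(0,1)^2$. Then $\D_1(h)=\eta^2/2$. If $f\in\F^-$, then $h-f$ increases at rate at least $\eta$ along the edge $y=0$, and so Lemma \ref{trace} gives $[h-f]_1\ge\eta/6$. The choice $f=-xy$ gives $[h-f]_1=\eta$. Thus the distance is of the order of the square root of the violation.

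When proving upper bounds, we may assume that $h$ is Lipschitz. This is automatic if $[h]_\infty<\infty$. For $p<\infty$, Lipschitz functions are dense with respect to $[\,\cdot\,]_p$. To see this, place the origin in $\Omega$, truncate the values of $h$, multiply by a slowly varying cut-off function, replace $x$ by $sx$ with $s\uparrow1$, and mollify. The dilations are uniformly bounded on $L^p(\mu)$ for $1/2\le s\le1$, because $V(sx)\le V(x)+V(0)-\inf V$.

\section{Monotonicity}\label{mono}

The next theorem shows that, for a fixed $d$, example (\ref{inter}) is essentially the worst Lipschitz function. It also quantifies the effects of steep gradients and of the dimension.

\begin{theorem}\label{th-mono}
Let $1\le q<\infty$ and $q\le p\le\infty$. Put $\theta=(p-q)/(2p-q)$, with $\theta=1/2$ when $p=\infty$.
\begin{enumerate}
\item[\rm(i)] For every log-concave $\mu$ and every $h$ with $[h]_p<\infty$,
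\[
\J_q(h)\le5\big(\sqrt d\,\D_q(h)\big)^{\theta}[h]_p^{1-\theta}.
\]
\item[\rm(ii)] Let $\mu$ be uniform on $(0,1)^d$ with $d\ge2$. For every $\eps>0$, there is a Lipschitz function $h$ such that $[h]_p\le1$, $\D_q(h)\le\eps$, and
\[
\J_q(h)\ge\tfrac1{500}\min\{1,\sqrt d\,\eps\}^{\theta}.
\]
\end{enumerate}
\end{theorem}

Since $\J_q(h)\le[h]_p$, the two parts match up to an absolute constant, simultaneously in $\eps$, $d$, $p$ and $q$. For the indices, the case $q=1$ reads
\[
\mathrm{I}_{\rm loc}(h)\le\mathrm{I}(h)\le5\big(\sqrt d\,\mathrm{I}_{\rm loc}(h)\big)^{\theta}\big([h]_p/[h]_1\big)^{1-\theta}.
\]
The last factor cannot be dropped. Indeed, by part (ii) with $p=q=1$, which the proof establishes with $[h]_1\ge1/500$, the local index can be arbitrarily small while $\mathrm{I}(h)\ge1/500$.

Part (i) also turns a sample mean into a confidence bound for the distance. Suppose that $|\nabla h|\le1$ and that we can evaluate $\nabla h$, as is the case for a fitted model. Let $\widehat\D_n$ be the average of $|(\nabla h)_+|$ over $n$ independent points drawn from $\mu$. Chernoff's bound gives $\D_1(h)\le2\widehat\D_n+2n^{-1}\log(1/\alpha)$ with probability at least $1-\alpha$. On this event,
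\[
\J_1(h)\le5d^{1/4}\big(2\widehat\D_n+2n^{-1}\log(1/\alpha)\big)^{1/2}.
\]

\subsection{Where a least-squares fit differs from its target}

For a non-empty compact convex $K$, the set $\F_K$ is closed and convex in $L^2(\mu)$, and its members are Lipschitz. The least-squares fit $f$ of $h$ in $\F_K$ is characterized by
\begin{equation}\label{vi}
\int(h-f)(g-f)\dd\mu\le0\quad\text{for all } g\in\F_K .
\end{equation}
All our upper bounds use the following lemma.

\begin{lemma}\label{sun}
Let $\Psi:\R^d\to\R$ be convex, with $\min\Psi<0$ and $\Psi(\xi)\to\infty$ as $|\xi|\to\infty$. Let $h$ be Lipschitz, let $f$ be its least-squares fit in $\F_K$ for $K=\{\Psi\le0\}$, and let $E=\{x\in\Omega:f(x)\ne h(x)\}$. Then
\[
\int_E\Psi(\nabla h)\dd\mu\ge0 .
\]
\end{lemma}

The statement is related to Riesz's rising sun lemma and to Lusin-type approximation of Sobolev functions (e.g., Liu, 1977; Ambrosio et al., 2018). The proof combines penalization with the Bochner-type computation of Bakry and \'Emery (1985). The idea that a constrained fit inherits bounds on derivatives from its target appears in Brezis and Stampacchia (1968) and, for optimal transport, in De Philippis et al.\ (2016).

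\begin{proof}
After subtracting a linear function from $h$, we may assume $\Psi(0)<0$. Let $H(v)=\max_{\xi\in K}\xi\cdot v$. A Lipschitz function $g$ on an open convex set has its gradient in $K$ if and only if $g(x)-g(y)\le H(x-y)$ for all $x$ and $y$. In particular, the formula $\inf_{y\in\Omega}\{f(y)+H(x-y)\}$ extends $f$ to $\R^d$ with gradient in $K$. We also extend $h$ to a Lipschitz function on $\R^d$.

\emph{Step 1: $\Psi(\nabla f)=0$ almost everywhere on $E$.} Let $U$ be an open ball whose closure lies in $\Omega\cap\{f<h\}$. Put
\[
g(x)=\min_{y\in\partial U}\{f(y)+H(x-y)\}\quad\text{for }x\in U,
\]
and $g=f$ elsewhere. The two expressions agree on $\partial U$, and so $g\in\F_K$. Since $g\ge f$, inequality (\ref{vi}) forces $g=f$. Thus, for each $x\in U$, there is $y\in\partial U$ with $f(x)-f(y)=H(x-y)$, and then $f$ is affine on the segment $[y,x]$. If $f$ is differentiable at $x$, we get $\nabla f(x)\cdot(x-y)=H(x-y)$, which means that $\nabla f(x)\in\partial K$. For the set $\{f>h\}$, we change the signs of $f$, $h$ and $K$.

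Since $\nabla f=\nabla h$ almost everywhere outside $E$, it remains to prove that
\begin{equation}\label{contr}
\int\Psi(\nabla f)\dd\mu\le\int\Psi(\nabla h)\dd\mu .
\end{equation}
The total mass of $\mu$ plays no role in this inequality.

\emph{Step 2: the regular case.} Assume that $\Omega=\R^d$, that $V$ is smooth with a bounded Hessian, and that $\Psi$ is smooth with its Hessian between two positive multiples of the identity. For $k\ge2$, choose a smooth convex function $\phi_k$ such that $\phi_k(s)=s/k$ for $s\le0$ and $\phi_k'(s)=k$ for $s\ge1/k$. The Hessian of $\Phi=\phi_k\circ\Psi$ also lies between two positive multiples of the identity. Hence the functional
\[
G_k(g)=\int\Big(\tfrac12(g-h)^2+\Phi(\nabla g)\Big)\dd\mu
\]
has a minimizer $g_k$ in $W^{1,2}(\mu)$. Put $A=(\nabla\Phi)(\nabla g_k)$ and $B=(\nabla\Psi)(\nabla g_k)$. Both fields are in $L^2(\mu)$, and at each point $A$ is a positive multiple of $B$. The Euler--Lagrange equation is
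\[
g_k-h=\dv A-\nabla V\cdot A .
\]
Thus $\dv A\in L^2_{\rm loc}$, and the interior estimate for uniformly convex integrands with bounded Hessians gives $g_k\in W^{2,2}_{\rm loc}$ (Evans, 2010, Section 8.3.1). So $A,B\in W^{1,2}_{\rm loc}$. Differentiating the equation in the sense of distributions, we obtain
\[
\partial_l(g_k-h)=e^{V}\dv(e^{-V}\partial_lA)-(\nabla^2V\,A)_l .
\]
We test this against $\chi^2B_le^{-V}$, where $\chi\ge0$ is smooth and compactly supported, and sum over $l$:
\begin{align*}
\int\chi^2B\cdot\nabla(g_k-h)\dd\mu={}&-\int\chi^2\Big(\sum_{i,l}\partial_lA_i\,\partial_iB_l+B\cdot\nabla^2V\,A\Big)\dd\mu\\
&-2\int\chi\sum_{i,l}B_l\,\partial_lA_i\,\partial_i\chi\dd\mu .
\end{align*}
We have $B\cdot\nabla^2V\,A\ge0$ because $V$ is convex. Let $M=\nabla^2g_k$, and let $a$ and $b$ be the Hessians of $\Phi$ and $\Psi$ at $\nabla g_k$. In the Hilbert--Schmidt norm,
\[
\sum_{i,l}\partial_lA_i\,\partial_iB_l=\operatorname{tr}(aMbM)=|a^{1/2}Mb^{1/2}|^2\ge c_k|M|^2 .
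\]
The last integrand is at most $C_k\chi|M||B||\nabla\chi|$ in absolute value. By Young's inequality, the whole right-hand side is at most $C_k'\int|B|^2|\nabla\chi|^2\dd\mu$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, and using the convexity of $\Psi$, we get
\begin{equation}\label{pen}
\int\big(\Psi(\nabla g_k)-\Psi(\nabla h)\big)\dd\mu\le\int B\cdot\nabla(g_k-h)\dd\mu\le0 .
\end{equation}

Next, $G_k(g_k)\le G_k(f)\le\frac12\int(f-h)^2\dd\mu$, whereas $\Phi\ge k(\Psi-1/k)_++(\min\Psi)/k$. It follows that $(g_k)$ is bounded in $W^{1,2}(\mu)$ and that $\int\Psi(\nabla g_k)_+\dd\mu\to0$. By weak lower semicontinuity, every weak limit point of $(g_k)$ belongs to $\F_K$ and is at least as close to $h$ in $L^2(\mu)$ as $f$ is. It therefore equals $f$, and (\ref{pen}) yields (\ref{contr}).

\emph{Step 3: the general case.} Let $V_j$ be the convex $j$-Lipschitz function $\inf_{y\in\Omega}\{V(y)+j|x-y|\}$ mollified at the scale $j^{-2}$. For large $j$, the densities $e^{-V_j}$ have a common bound $Ce^{-c|x|}$, and they converge almost everywhere to the density of $\mu$. Apply the same operations to $\Psi$ and add $|\xi|^2/j$. This gives functions $\Psi_j$ that converge to $\Psi$ locally uniformly, and the pairs $(V_j,\Psi_j)$ satisfy the assumptions of Step~2. Since $\Psi(0)<0$, the sets $K_j=\{\Psi_j\le0\}$ satisfy $(1-\delta_j)K\subseteq K_j\subseteq(1+\delta_j)K$ with $\delta_j\to0$.

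Let $f_j$ be the least-squares fit of $h$ for $K_j$ and $e^{-V_j}$. These functions are uniformly Lipschitz, and comparison with the zero function shows that they are locally bounded. Along a subsequence, they converge locally uniformly to some $f^*$ with gradient in $K$. Comparing $f_j$ with $(1-\delta_j)f$ and using dominated convergence, we see that $f^*$ is at least as close to $h$ in $L^2(\mu)$ as $f$ is. So $f^*=f$ on $\Omega$. The gradients $\nabla f_j$ are uniformly bounded and converge weakly to $\nabla f$ on $\Omega$, and the measures converge in total variation. Hence (\ref{contr}) passes to the limit by lower semicontinuity.
\end{proof}

\subsection{Proof of Theorem \ref{th-mono}}

Put $\kappa=q/p\in[0,1]$, so that $\theta=(1-\kappa)/(2-\kappa)$.

\begin{proof}[Proof of part {\rm(i)}]
We may assume that $h$ is Lipschitz, $[h]_p=1$, and $\eps:=\D_q(h)>0$. Let
\[
t=(\sqrt d\,\eps)^{1/(2-\kappa)},\qquad\eta=2\eps/t,\qquad R=2t^{-\kappa},
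\]
and apply Lemma \ref{sun} with $\Psi(\xi)=|\xi_+|/\eta+|\xi|/R-1$. Put $s=\mu(E)^{1/q}$. If $s>0$, then the lemma and H\"older's inequality give
\[
1\le\frac{\eps}{\eta s}+\frac1{Rs^{\kappa}}=\frac12\cdot\frac ts+\frac12\Big(\frac ts\Big)^{\kappa}.
\]
Hence $s\le t$. The gradients of $h$ and $f$ agree outside $E$, and $|\nabla f|\le R$. Therefore
\[
[h-f]_q\le s^{1-\kappa}+Rs\le3t^{1-\kappa}.
\]
All partial derivatives of $f$ are at most $\eta$, and so $f-\eta(x_1+\dots+x_d)\in\F^-$. This last change costs $\eta\sqrt d=2t^{1-\kappa}$. Altogether, $\J_q(h)\le5t^{1-\kappa}$.
\end{proof}

\begin{proof}[Proof of part {\rm(ii)}]
Put $m=d-1$ and write the points of the cube as $(x,y)$ with $x\in(0,1)^m$. Let
\[
t=\min\{1,\sqrt d\,\eps\}^{1/(2-\kappa)},\quad\rho=t^q,\quad L=\lceil\sqrt m\,\rceil,\quad N=L^2\lceil t/\rho\rceil,\quad w=\frac{\rho}{mL}.
\]
Then $L^2t\le N\rho\le2L^2t$. Split $(0,1)$ into $L$ equal intervals $S_l$. In each of them, choose disjoint open intervals $B_{1l},\dots,B_{ml}$ of length $w$. Let $a_{kl}$ and $c_{kl}$ be the left end and the centre of $B_{kl}$. The union $B$ of all these intervals has length $\rho$. Define
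\[
g(x,y)=-\sum_{k,l}\Big(\frac w2-|y-c_{kl}|\Big)_+\cos(2\pi Nx_k)-\lambda\big(B\cap(0,y)\big).
\]
The gradient of $g$ vanishes for almost all $y\notin B$. For $y\in B_{kl}$, it has only two non-zero components, which satisfy
\[
-2\le\partial_yg\le0,\qquad|\partial_kg|\le\pi Nw\le2\pi Lt/m\le18t/\sqrt d .
\]
Thus $[g]_p\le18t^{\kappa}$ and $\D_q(g)\le18t^2/\sqrt d$. We shall prove that $\J_q(g)\ge t/27$, and then $h=g/(18t^\kappa)$ has all the required properties.

Let $u=g-f$ with $f\in\F^-$ and $[f]_q<\infty$. Put $\zeta(s)=\sin^2(\pi s)$ and $\chi_\pm(s)=\zeta(s)(1\pm\sin(2\pi Ns))$. These functions are non-negative and vanish at $0$ and $1$. On the hyperplane $y=c_{kl}$ we have $\partial_kg=\pi Nw\sin(2\pi Nx_k)$, and on $y=a_{kl}$ we have $\partial_kg=0$. The traces of $f$ on both hyperplanes are non-increasing in $x_k$. Since $\int_0^1\chi_+(s)\sin(2\pi Ns)\dd s=1/4$ and $\chi_++\chi_-=2\zeta$, we obtain
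\begin{align*}
\frac{\pi Nw}4&\le-\int\chi_+'(x_k)u(x,c_{kl})\dd x-\int\chi_-'(x_k)u(x,a_{kl})\dd x\\
&=-\int\chi_+'(x_k)\big(u(x,c_{kl})-u(x,a_{kl})\big)\dd x-2\int\zeta'(x_k)u(x,a_{kl})\dd x .
\end{align*}
Here $|\chi_+'|\le4\pi N$ and $|\zeta'|\le\pi$. In the last integral, we replace $u(x,a_{kl})$ by the average of $u(x,\cdot)$ over $S_l$ and integrate by parts, as in Lemma \ref{trace}. This gives
\[
\frac{\pi Nw}4\le4\pi N\int_{y\in B_{kl}}|\partial_yu|\dd\lambda+2\pi\int_{y\in S_l}|\partial_yu|\dd\lambda+2L\int_{y\in S_l}|\partial_ku|\dd\lambda .
\]
We sum over $k$ and $l$, and use H\"older's inequality together with $\sum_k|\partial_ku|\le\sqrt m\,|\nabla u|$:
\[
\frac{\pi N\rho}4\le\Big(\frac{4\pi N\rho}t+2\pi m+2L\sqrt m\Big)[u]_q\le(6\pi+2)\frac{N\rho}t[u]_q .
\]
Hence $[u]_q\ge t/27$, which completes the proof of Theorem \ref{th-mono}.
\end{proof}

\section{Arbitrary convex restrictions}\label{convex}

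Let now $K$ be a convex body, that is, a compact convex set with non-empty interior. Fix two concentric balls, with centre $z$ and radii $r\le R$, such that $K$ contains the first and is contained in the second. We want to know the size of
\[
\omega(\eps)=\sup\{\J_q(h,K):\D_q(h,K)\le\eps\}.
\]
It depends on how long a chord of $K$ can be when its midpoint is close to the boundary. For $a,b\in K$ and $\eta>0$, let
\begin{equation}\label{Delta}
\tau(a,b)=\dist\Big(\frac{a+b}2,\partial K\Big),\qquad
\Delta(\eta)=\max_{a,b\in K}|a-b|\Big(\frac{\eta}{\eta+\tau(a,b)}\Big)^{1/q}.
\end{equation}
The function $\Delta$ is continuous, positive and bounded, and $\Delta(\eta)/\eta$ is non-increasing. Hence, for each $\eps>0$, the equation
\begin{equation}\label{balance}
\eta^2=\eps\,\Delta(\eta)
\end{equation}
has a unique positive root, which we denote by $\eta(\eps)$.

\begin{theorem}\label{th-convex}
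Let $d\ge2$, $1\le q<\infty$, and let $\mu$ be log-concave. For every convex body $K$ and all $0<\eps\le r$,
\[
c_\mu\,\eta(\eps)\le\omega(\eps)\le\Big(3+\frac Rr\Big)\eta(\eps).
\]
The constant $c_\mu>0$ depends only on $\mu$. For the standard normal distribution, it can be taken to be the same in all dimensions.
\end{theorem}

Equation (\ref{balance}) balances our two corrections. Removing a slack $\eta$ costs about $\eta$, and fitting with that slack costs about $\eps\Delta(\eta)/\eta$. When $d=q=1$, the ratio $\Delta(\eta)/\eta$ stays bounded, and the root is of the order $\eps$, in agreement with (\ref{dz}). In higher dimensions, this never happens. We write $\asymp$ for equality of orders.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{th-convex}, the following statements hold as $\eps\to0$.
\begin{enumerate}
\item[\rm(i)] We always have $c\,\eps^{m/(2m-1)}\le\omega(\eps)\le C\eps^{1/2}$, where $m=\max\{2,q\}$.
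\item[\rm(ii)] We have $\omega(\eps)\asymp\eps^{1/2}$ if and only if $\partial K$ contains a segment.
\item[\rm(iii)] For the unit ball of $\ell_s$ with $2\le s<\infty$, we have $\omega(\eps)\asymp\eps^{m/(2m-1)}$, where $m=\max\{s,q\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The chords of an inscribed ball that touches $\partial K$ give $\Delta(\eta)\ge c\eta^{1/2}$, and any fixed chord gives $\Delta(\eta)\ge c\eta^{1/q}$. Together with $\Delta\le2R$, this proves (i). By compactness, $\Delta(0+)>0$ if and only if $\tau(a,b)=0$ for some $a\ne b$, which proves (ii). For the $\ell_s$ ball, Clarkson's inequality $\|\frac{a+b}2\|_s^s+\|\frac{a-b}2\|_s^s\le1$ gives $\tau(a,b)\ge c|a-b|^s$. The chord with the ends $((1-t^s)^{1/s},\pm t,0,\dots,0)$ has $\tau\le t^s$. Hence $\Delta(\eta)\asymp\eta^{1/\max\{s,q\}}$, which proves (iii).
\end{proof}

For example, if the mean of $(|\nabla h|-1)_+$ is $\eps$, then $h$ is within $C\eps^{2/3}$ of a $1$-Lipschitz function in total variation, and the exponent $2/3$ cannot be improved.

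\subsection{Proof of Theorem \ref{th-convex}}

Write $\eta=\eta(\eps)$ and $\Delta=\Delta(\eta)$. Let $r'=\dist(z,\partial K)\ge r$. A chord of length $2r'$ centred at $z$ shows that $\Delta(\eps)\ge2r'\eps/(\eps+r')\ge\eps$. Since $s\mapsto s^2/\Delta(s)$ is increasing, we have
\begin{equation}\label{epseta}
\eps\le\eta .
\end{equation}
We shall use the signed distance
\[
\psi(\xi)=\max_{|v|=1}\Big(\xi\cdot v-\max_{a\in K}a\cdot v\Big).
\]
It is convex and $1$-Lipschitz. It equals $\dist(\xi,K)$ outside $K$ and $-\dist(\xi,\partial K)$ inside.

\begin{proof}[Proof of the upper bound]
Let $h$ be Lipschitz, and put $D=\D_q(h,K)$. Let $f$ be the least-squares fit of $h$ among the functions whose gradients lie in $\{\psi\le\eta\}$, and let $E=\{f\ne h\}$. By (\ref{vi}), the function $(h+f)/2$ has the same least-squares fit $f$, and it differs from $f$ on the same set $E$. We apply Lemma \ref{sun} to this function, with $\Psi=\psi-\eta$:
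\begin{equation}\label{mid}
\int_E\Big(\psi\Big(\frac{\nabla h+\nabla f}2\Big)-\eta\Big)\dd\mu\ge0 .
\end{equation}
Let $a=a(x)$ and $b=b(x)$ be the points of $K$ nearest to $\nabla h(x)$ and $\nabla f(x)$, and let $\tau=\tau(a,b)$. Since $|\nabla f-b|\le\eta$, the integrand in (\ref{mid}) is at most $-\tau+(|\nabla h-a|-\eta)/2$. Therefore
\[
\int_E(\eta+2\tau)\dd\mu\le\int_E|\nabla h-a|\dd\mu\le D\mu(E)^{1-1/q}.
\]
This gives first $\mu(E)^{1/q}\le D/\eta$, and then $\int_E(\eta+\tau)\dd\mu\le\eta(D/\eta)^q$. By (\ref{Delta}), we have $|a-b|^q\le\Delta^q(\eta+\tau)/\eta$, and so the norm of $a-b$ in $L^q(E,\mu)$ is at most $\Delta D/\eta$. Consequently,
\[
[h-f]_q\le D+\frac{\Delta D}\eta+\eta\mu(E)^{1/q}\le\Big(2+\frac\Delta\eta\Big)D .
\]

The set $\{\psi\le\eta\}$ lies in $z+(1+\eta/r)(K-z)$. Hence
\[
g(x)=z\cdot x+\frac r{r+\eta}\big(f(x)-z\cdot x\big)
\]
belongs to $\F_K$, and $|\nabla f-\nabla g|=(\eta/r)|\nabla g-z|\le\eta R/r$. We have proved that
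\[
\J_q(h,K)\le\frac Rr\eta+\Big(2+\frac\Delta\eta\Big)\D_q(h,K).
\]
By density, this holds for all $h$ with $[h]_q<\infty$. It remains to use (\ref{balance}) and (\ref{epseta}).
\end{proof}

The lower bound uses a fine laminate, which is a standard device in the calculus of variations. We confine it to a thin slab.

\begin{proof}[Proof of the lower bound]
\emph{Step 1: the design.} Translating and dilating $\mu$ does not change $\omega$, and so we may assume that $\Omega$ contains the closed ball of radius $2$ about the origin. Let $P=(-1,1)^2$. There are $c_0\in(0,1]$ and a probability measure $\nu$ on $\R^{d-2}$ such that, in every orthonormal coordinate system $(x_1,x_2,x')$,
\begin{equation}\label{design}
\mu(|x_2|<s)\le s/c_0\ \text{ for all }s>0,\qquad\mu\ge c_0\,\lambda|_P\otimes\nu .
\end{equation}
Indeed, we can take $\nu$ uniform on the unit ball, the factor $\nu$ being absent when $d=2$. If $\mu$ is standard normal, we take $\nu$ standard normal and $c_0=1/(2\pi e)$.

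\emph{Step 2: the chord.} Let $a$ and $b$ attain the maximum in (\ref{Delta}), and put
\[
\tau=\tau(a,b),\qquad\sigma=\eta+\tau,\qquad\beta=\eta/\sigma .
\]
Let the unit vector $v$ attain the maximum in the definition of $\psi((a+b)/2)$. The point $(a+b)/2+\tau v$ belongs to $K$ and maximizes $\xi\cdot v$ over $K$. Translating $K$ does not change $\omega$ either, and so we move this point to the origin. Then $0\in K\subset\{\xi\cdot v\le0\}$. Exchanging $a$ and $b$ if necessary, we can write
\[
a=y-\tau v,\qquad b=-y-\tau v,\qquad-\tau\le y\cdot v\le0 .
\]
The vector $n=y-\sigma v$ satisfies $|n|\ge|y|=|a-b|/2$, and thus
\begin{equation}\label{n}
\sigma\le-n\cdot v\le2\sigma,\qquad|n|\beta^{1/q}\ge\Delta/2 .
\end{equation}
We also have $n=a-\eta v$ and $-n=b+(\sigma+\tau)v$. Since $K$ contains $0$, $a$ and $b$, it follows that
\begin{equation}\label{near}
\dist(sn,K)\le2\eta\quad\text{for all }s\in[-\beta,1].
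\end{equation}
We choose the coordinates so that $v$ is the first basis vector and $n$ lies in the $(x_1,x_2)$-plane.

\emph{Step 3: the function.} Let $S$ be a continuous periodic function that alternately has slope $-\beta$ on intervals of length $1$ and slope $1$ on intervals of length $\beta$. Let $\varphi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. For a large $N$, put
\[
\rho=\Big(\frac{c_0\eps}{6\eta}\Big)^q,\qquad g(x)=\frac{S(Nn\cdot x)}N,\qquad h(x)=\varphi(x_2/\rho)g(x).
\]
We have $\rho<1$ by (\ref{epseta}), and $\Delta\rho^{1/q}=c_0\eta/6$ by (\ref{balance}). Below, $S'$ stands for $S'(Nn\cdot x)$. Outside the slab $|x_2|<2\rho$ we have $\nabla h=0\in K$, and inside it $\nabla h=\varphi S'n+O(1/N)$. By (\ref{design}) and (\ref{near}), for large $N$,
\[
\D_q(h,K)\le3\eta(2\rho/c_0)^{1/q}\le\eps .
\]

\emph{Step 4: the distance.} Let $f\in\F_K$, so that $\partial_1f\le0$. For $\nu$-almost every $x'$, the function $u=(h-f)(\cdot,\cdot,x')$ belongs to $W^{1,1}(P)$, and $\partial_1u\ge\partial_1h$ almost everywhere on $P$. Fix such an $x'$, and put
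\[
U=\|\nabla u\|_{L^q(P,\lambda)},\qquad W(x_1,x_2)=(1-|x_1|)(1-|x_2|/\rho)_+ .
\]
All integrals below are over $P$ with respect to $\lambda$. The phrase ``for large $N$'' is uniform in $f$ and $x'$. Averaging over periods, we have, as $N\to\infty$,
\begin{equation}\label{avg}
\int W(1-S')\to\rho,\qquad\int W|S'|\to\frac{2\beta\rho}{1+\beta}<2\beta\rho .
\end{equation}
The weight $W(1-S')$ is non-negative. Wherever it is positive, $\partial_1h=-\beta\,n\cdot v\ge\eta$. Hence, for large $N$,
\begin{equation}\label{test}
\frac{\eta\rho}2\le\int W(1-S')\partial_1u=\int W\partial_1u-\int WS'\,v\cdot\nabla u .
\end{equation}
By Lemma \ref{trace}, the first integral on the right is at most $\frac32\rho\int|\nabla u|\le6\rho U$.

In the second integral, we split $v$ into its components along $n$ and along $n^\perp$, where $\perp$ denotes rotation by a right angle. Note that
\[
WS'n^\perp=\nabla^\perp(Wg)-g\nabla^\perp W .
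\]
The function $Wg$ is Lipschitz and vanishes on $\partial P$, and so $\int\nabla^\perp(Wg)\cdot\nabla u=0$. Since $g=O(1/N)$, the component along $n^\perp$ contributes at most $\rho U$ for large $N$. The component along $n$ has length at most $2\sigma/|n|$. Using $W|S'|\le1$, H\"older's inequality, (\ref{avg}) and (\ref{n}), we bound its contribution by
\[
\frac{2\sigma}{|n|}(2\beta\rho)^{1-1/q}U\le\frac{4\eta\rho}{|n|(\beta\rho)^{1/q}}U\le\frac{8\eta\rho}{\Delta\rho^{1/q}}U=\frac{48}{c_0}\rho U .
\]
Now (\ref{test}) gives $U\ge c_0\eta/110$. Integrating over $x'$ and using (\ref{design}), we arrive at $[h-f]_q\ge c_0^2\eta/110$. This completes the proof of Theorem \ref{th-convex}.
\end{proof}

\section{Smooth functions}\label{smooth}

We return to monotonicity and total variation, with $\mu$ uniform on $Q=(0,1)^d$. Chen et al.\ (2018) work with functions whose derivatives are H\"older continuous. Accordingly, for $0<\gamma\le1$, let $\mathcal H_\gamma$ consist of all $h$ such that $|\nabla h|\le1$ and $|\nabla h(x)-\nabla h(y)|\le|x-y|^\gamma$ on $Q$. For $0\le b<1/2$, we measure the distance on the cube $Q_b=(b,1-b)^d$:
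\[
\omega_{\gamma,b}(\eps)=\sup\Big\{\inf_{f\in\F^-}\int_{Q_b}|\nabla h-\nabla f|\dd\lambda\ :\ h\in\mathcal H_\gamma,\ \D_1(h)\le\eps\Big\}.
\]

\begin{theorem}\label{th-smooth}
Let $d\ge2$ and $0<\eps\le1$. With constants that depend only on $d$, $\gamma$ and $b$,
\[
\omega_{\gamma,0}(\eps)\asymp\eps^{1/2}\qquad\text{and}\qquad\omega_{\gamma,b}(\eps)\asymp\eps^{(1+\gamma)/(2+\gamma)}\quad\text{for }b>0 .
\]
\end{theorem}

Neither exponent depends on the dimension. In comparison, bounding the largest partial derivative by interpolation and then subtracting a linear function gives only $\eps^{\gamma/(\gamma+d)}$.

\begin{proof}
The case $b=0$ follows from Theorem \ref{th-mono} and from one half of function (\ref{inter}) with $\eta=\sqrt\eps$. Let now $b>0$, and put $w=\eps^{1/(2+\gamma)}$ and $\eta=w^{1+\gamma}$.

For the lower bound, take a smooth compactly supported $\varphi:\R\to[0,1]$ with $\varphi(0)=1$ and $|\varphi'|\le1$. For a small constant $c$, the function
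\[
h(x)=c\big(\eta x_1\varphi((x_2-\tfrac12)/w)-x_2\big)
\]
belongs to $\mathcal H_\gamma$, is non-increasing in $x_2$, and has $\D_1(h)\le\eta w=\eps$. Since $\partial_1h=c\eta$ when $x_2=1/2$, Lemma \ref{trace}, applied to the two-dimensional sections of $Q_b$, shows that its distance from $\F^-$ is at least a constant times $\eta$.

For the upper bound, let $h\in\mathcal H_\gamma$ with $\D_1(h)\le\eps$. Let $f$ be its least-squares fit in $\F_K$ for the box $K=[-1-\eta,\eta]^d$, and put $u=h-f$ and $E=\{u\ne0\}$. Let $\Psi+\eta$ be the distance from $[-1,0]^d$ in the maximum norm. Then Lemma \ref{sun} gives
\begin{equation}\label{E}
\lambda(E)\le\eps/\eta=w .
\end{equation}

\emph{Step 1: $\|u\|_{L^1}\le C\eps$.} As in Ferreira Pinto (2023), we use the non-increasing rearrangement $R_i$ in the $i$th variable. It preserves order, commutes with adding constants, is a contraction in $L^1$, and does not increase the Lipschitz constant in that variable. By the first two properties, it also preserves upper and lower bounds on the other partial derivatives. Thus $g=R_d\cdots R_1h$ has its gradient in $[-1,0]^d$. Subtracting the primitive of $(\partial_ih)_+$ from $h$ produces a fixed point of $R_i$. The contraction property therefore gives
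\[
\|g-h\|_{L^1}\le\sum_i\|R_ih-h\|_{L^1}\le2\sum_i\int(\partial_ih)_+\dd\lambda\le2\sqrt d\,\eps .
\]
Let $T_\delta$ be the truncation to $[-\delta,\delta]$. The function $f+T_\delta(g-f)$ belongs to $\F_K$. We insert it into (\ref{vi}), divide by $\delta$, and let $\delta\downarrow0$, thus obtaining $\int u\operatorname{sign}(g-f)\dd\lambda\le0$. Since $g-f=(g-h)+u$, this implies $\|g-f\|_{L^1}\le\|g-h\|_{L^1}$. Hence $\|u\|_{L^1}\le4\sqrt d\,\eps$.

\emph{Step 2: an energy inequality.} Fix $i$, let $e_i$ be the $i$th basis vector, and put $a=x_i(1-x_i)$. For $|t|<1$, the map $x\mapsto x+tae_i$ is a diffeomorphism of $Q$. The function
\[
\tfrac12\big(f(x+tae_i)+f(x-tae_i)\big)
\]
belongs to $\F_K$. Indeed, $K$ is a box, the $i$th partial derivative of this function is a convex combination of two values of $\partial_if$ with the weights $(1\pm t\partial_ia)/2$, and its other partial derivatives are averages. By (\ref{vi}), the function $F(t)=\int u(x)f(x+tae_i)\dd x$ satisfies $F(t)+F(-t)\le2F(0)$. We have $F'(t)=\int ua\,(\partial_if)(x+tae_i)\dd x$. Taking $x+tae_i$ as the new variable moves the dependence on $t$ to the Lipschitz factor $ua$ and the Jacobian. Dominated convergence then shows that $F''(0)$ exists, and
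\[
F''(0)=-\int\partial_i(a^2u)\,\partial_if\dd\lambda\le0 .
\]
Since $\partial_if=\partial_ih-\partial_iu$ is bounded, Step 1 gives
\begin{equation}\label{energy}
\int a^2(\partial_iu)^2\dd\lambda\le\int a^2\,\partial_iu\,\partial_ih\dd\lambda+C\eps .
\end{equation}

\emph{Step 3: using the smoothness.} The function $k(x)=\inf_{y\in Q}\{\partial_ih(y)+w^{\gamma-1}|x-y|\}$ is $w^{\gamma-1}$-Lipschitz, and it satisfies $|k|\le1$ and $|\partial_ih-k|\le w^\gamma$. Integration by parts and Step 1 give
\[
\int a^2\,\partial_iu\;k\dd\lambda=-\int u\,\partial_i(a^2k)\dd\lambda\le Cw^{\gamma-1}\eps=Cw^{1+2\gamma}.
\]
Since $\nabla u=0$ almost everywhere outside $E$, bound (\ref{E}) gives
\[
\int a^2\,\partial_iu\,(\partial_ih-k)\dd\lambda\le\frac12\int a^2(\partial_iu)^2\dd\lambda+w^{1+2\gamma}.
\]
Thus the left-hand side of (\ref{energy}) is at most $Cw^{1+2\gamma}$. On $Q_b$ we have $a\ge b/2$. By the Cauchy--Schwarz inequality and (\ref{E}),
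\[
\int_{Q_b}|\nabla u|\dd\lambda\le C\big(w\cdot w^{1+2\gamma}\big)^{1/2}=C\eta .
\]
Finally, $f-\eta(x_1+\dots+x_d)\in\F^-$, and this change costs at most $\eta\sqrt d$.
\end{proof}

\section{Summary and concluding notes}\label{conclude}

In one variable, the identity of Davydov and Zitikis (2017) lets us read an average violation as a distance. We have shown that in several variables the two are not even comparable, whether the restriction is monotonicity or is given by a convex body. Theorems \ref{th-mono}, \ref{th-convex} and \ref{th-smooth} give the bounds that replace the identity, and each of them is sharp up to constants. In each case, the bound is attained by a least-squares fit with some slack, followed by a global correction.

These results separate a deterministic source of error from the statistical one. An estimator $\widehat h$ built from noisy data reproduces both $\J_1(h)$ and $\D_1(h)$ to within $[\widehat h-h]_1$. If only the violation is computed, however, the gap between the two quantities remains at every sample size, and our bounds say how large it can be.

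We have not treated vector-valued functions, sets $K$ with empty interior, or interior bounds under smoothness beyond a Lipschitz gradient. Nor have we determined the best dependence on $R/r$ in Theorem \ref{th-convex}.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ambrosio, L., Bru\`e, E., and Trevisan, D. (2018). Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $\mathrm{RCD}(K,\infty)$ spaces. \emph{Advances in Mathematics}, 339, 426--452.

Bakry, D., and \'Emery, M. (1985). Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, 177--206. Springer.

Brezis, H., and Stampacchia, G. (1968). Sur la r\'egularit\'e de la solution d'in\'equations elliptiques. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 96, 153--180.

Chen, L., Davydov, Y., Gribkova, N., and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. \emph{Mathematical Methods of Statistics}, 27, 83--102.

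Davydov, Y., and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \emph{Modern Stochastics: Theory and Applications}, 4, 219--231.

De Philippis, G., M\'esz\'aros, A.R., Santambrogio, F., and Velichkov, B. (2016). BV estimates in optimal transportation and applications. \emph{Archive for Rational Mechanics and Analysis}, 219, 829--860.

Evans, L.C. (2010). \emph{Partial Differential Equations}, second edition. American Mathematical Society.

Ferreira Pinto Jr., R. (2023). Directed Poincar\'e inequalities and $L^1$ monotonicity testing of Lipschitz functions. arXiv:2307.02193.

Ferreira Pinto Jr., R. (2024). Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882.

Friesecke, G., James, R.D., and M\"uller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Communications on Pure and Applied Mathematics}, 55, 1461--1506.

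Liu, F.-C. (1977). A Luzin type property of Sobolev functions. \emph{Indiana University Mathematics Journal}, 26, 645--651.

Liu, X., Han, X., Zhang, N., and Liu, Q. (2020). Certified monotonic neural networks. \emph{Advances in Neural Information Processing Systems}, 33.

M\"uller, S. (1999). A sharp version of Zhang's theorem on truncating sequences of gradients. \emph{Transactions of the American Mathematical Society}, 351, 4585--4597.

Petzka, H., Fischer, A., and Lukovnikov, D. (2018). On the regularization of Wasserstein GANs. \emph{International Conference on Learning Representations}.

Zhang, K. (1992). A construction of quasiconvex functions with linear growth at infinity. \emph{Annali della Scuola Normale Superiore di Pisa}, 19, 313--326.
\endgroup

\end{document}
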